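\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,url,algorithm,algorithmic}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CE}{CE}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Universality of Venn Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper shows that, in binary prediction from IID data,
  a distribution-free guarantee of approximate calibration
  can always be exchanged for perfect calibration without any new labels.
  Suppose that a learning algorithm trained on $n$ observations
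  has calibration error at most $\epsilon$ with probability $1-\delta$
  under every distribution.
  For any fixed $\eta>0$ we turn it into a randomized Venn predictor
  that uses the same observations and $O(\log n)$ unlabelled objects.
  Under every distribution the two probabilities output by this predictor
  differ on average by at most $w=O(\delta^c+1/n)$,
  and its risk exceeds that of the algorithm by at most $2\epsilon+\eta+w$.
  The form of this bound on $w$ is optimal,
  and the result fails for algorithms that have no calibration guarantee.
  The proof shows that every calibrated algorithm
  can do without about $\log_2(1/\delta)$ of its labels,
  and that $k$ spare labels make the two probabilities agree
  to within $e^{-\Omega(k)}+O(1/n)$.
\end{abstract}

\section{Introduction}

A Venn predictor \cite{VSN} outputs two probabilities for the label of a test object,
and one of them is perfectly calibrated whenever the observations are IID.
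Vovk and Petej \cite[Theorem~2]{VP} proved a converse:
every invariant predictor with this property (and an invariant selector)
contains a Venn predictor.
Their argument rests on the completeness of a sufficient statistic
and needs calibration to be exact.
Other distribution-free methods, such as those of \cite{GPR,GR},
promise only that the calibration error is small with high probability,
and the converse says nothing about them.
It therefore leaves open whether a method that settles for approximate calibration
can be much more accurate than every Venn predictor whose two probabilities are close.
This is a form of the problem singled out in \cite{VP},
that of reconciling validity with predictive efficiency.

Section~\ref{sec:def} gives the definitions and states our answer,
Theorem~\ref{thm:main}.
Every learning algorithm with a distribution-free guarantee of approximate calibration
is matched by a narrow Venn predictor that uses the same labels.
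The comparison is made for each algorithm and each distribution separately,
and the algorithm is not assumed to be stable or to have any particular structure.
We also show that the more literal extension of Vovk and Petej's theorem is false:
a calibrated algorithm need not be close to any Venn predictor.
The opposite passage, from Venn prediction to approximate calibration,
is discussed by Gupta, Podkopaev, and Ramdas \cite[Appendix~E]{GPR}.

Section~\ref{sec:guess} contains the first half of the proof.
If the calibration guarantee of an algorithm fails with probability $\delta$,
then almost $\log_2(1/\delta)$ of its labels can be erased and guessed
with little loss of accuracy (Theorem~\ref{thm:guess}).
In this sense every calibrated algorithm holds out a calibration set,
whether or not it was designed to.
We use two familiar ideas.
Calibrated forecasts can be ranked by their sharpness alone \cite{DF,GBR},
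and an algorithm can be run on all labellings of a set of objects,
as in the reduction of Hopkins, Kane, Lovett, and Mahajan \cite{HKLM}.
In that reduction fresh labels are used to choose among the labellings.
Here none are needed.

Section~\ref{sec:balanced} contains the second half,
which applies to any algorithm.
The standard use of $k$ spare labels is an inductive Venn or Venn--Abers predictor
\cite{VPF,LA}.
For the latter a bound of order $k^{-1/2}$ on the mean distance
between the two probabilities is given in \cite[Theorem~4]{Oracle},
and no predictor of this kind can guarantee a distance of smaller order than $1/k$.
We introduce balanced predictors,
for which the distance is $e^{-\Omega(k)}+O(1/n)$
at any fixed tolerance for the risk (Theorem~\ref{thm:balanced}).
The closest results for a given predictor concern approximate recalibration,
whose optimal rate in the online setting was found by Hu, Tian, and Yang \cite{HTY}.

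Balanced predictors are randomized and depend on the order of the training sequence.
In Section~\ref{sec:proof} we replace them by Venn predictors in the original sense
and complete the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:lower} shows that both terms in our bound are necessary
and that the assumption of calibration cannot be dropped.

\section{Venn predictors and calibrated learners}
\label{sec:def}

An \emph{observation} $z=(x,y)$ consists of an object $x$ in a measurable space $\mathbf{X}$
and a label $y\in\{0,1\}$.
We have $n$ training observations and a test observation $(X,Y)$,
and we set $N:=n+1$.
Unless stated otherwise, they are drawn independently from a distribution $Q$.
\emph{Auxiliary objects} are further independent draws
from the marginal of $Q$ on $\mathbf{X}$; they come without labels.

A \emph{learner} $A$ is a measurable, possibly randomized, rule
that maps a training sequence to a \emph{scoring function} $f:\mathbf{X}\to[0,1]$.
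The \emph{calibration error} of a fixed scoring function is
$$
  \CE_Q(f):=\Expect\bigl|\Expect(Y\mid f(X))-f(X)\bigr|.
$$
We say that $A$ is \emph{$(\epsilon,\delta)$-calibrated} if, for every $Q$,
the function $f$ that it produces from $n$ observations
satisfies $\CE_Q(f)\le\epsilon$ with probability at least $1-\delta$.
By Markov's inequality,
a learner whose expected calibration error is at most $\epsilon$ under every $Q$
is $(\sqrt\epsilon,\sqrt\epsilon)$-calibrated.

Fix a loss function $\lambda:[0,1]\times\{0,1\}\to[0,1]$.
We assume that it is $2$-Lipschitz in its first argument and \emph{proper}:
$p\lambda(q,1)+(1-p)\lambda(q,0)$ is minimized at $q=p$.
The main example is the square loss $(y-p)^2$.
Another is $\alpha$ times the log loss of the prediction truncated to $[\alpha,1-\alpha]$,
for any $\alpha\in(0,1/2)$.
The \emph{risk} of a scoring function is $R_Q(f):=\Expect\lambda(f(X),Y)$,
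and $R_Q(A)$ is the expected risk of the function produced by $A$.

A \emph{multiprobabilistic predictor} $V$ maps the training sequence and the test object,
possibly using randomization and auxiliary objects,
to a pair $(P_0,P_1)\in[0,1]^2$.
Following \cite{VP}, we call it \emph{valid}
if for every $Q$ there is a $\{0,1\}$-valued random variable $S$ (a selector)
with $\Expect(Y\mid P_S)=P_S$ a.s.
Its \emph{width} and \emph{risk} are
$$
  W_Q(V):=\Expect|P_1-P_0|,
  \qquad
  R_Q(V):=\Expect\max_{p\in\conv(P_0,P_1)}\lambda(p,Y).
$$
A bound on $R_Q(V)$ thus covers every way of merging $P_0$ and $P_1$
into a number between them, including the minimax rules of \cite[Section~4]{VP}.

A \emph{Venn predictor} is given by a taxonomy,
i.e., a measurable rule that partitions any $N$ observations into classes
and is equivariant under permutations.
Its output $P_y$ is the mean label in the class of the test observation
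when the test label is postulated to be $y$.

We say that $V$ is a \emph{randomized Venn predictor} if
\begin{equation}\label{eq:venn}
  \Expect(Y\mid P_Y)=P_Y
\end{equation}
whenever an arbitrary fixed bag (multiset) of $N$ observations
is presented in a uniformly random order,
the last one being the test observation and the auxiliary objects being fixed.
In other words, each prediction is the mean label of the observations in the bag,
weighted by their chances of receiving that prediction.
Such predictors are valid, with $S:=Y$.
Those that are deterministic and ignore the order of the training sequence
are exactly the Venn predictors:
put two observations in the same class when they receive the same prediction.

\subsection*{Universality}

\begin{theorem}\label{thm:main}
  For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$,
  with the following property.
  For every $(\epsilon,\delta)$-calibrated learner $A$ that uses $n$ observations,
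  there is a randomized Venn predictor $V$
  that uses $n$ observations and at most $C\ln n$ auxiliary objects
  and satisfies, for all $Q$,
  \begin{equation}\label{eq:main}
    W_Q(V)\le w,
    \qquad
    R_Q(V)\le R_Q(A)+2\epsilon+\eta+w,
  \end{equation}
  where $w:=C(\delta^c+1/n)$.
  If each object carries an independent tag distributed uniformly on $[0,1]$,
  then $V$ can be taken to be a Venn predictor,
  with a taxonomy depending on the auxiliary objects,
  and with $w:=C(\delta^c+n^{-1/3})$.
\end{theorem}

Intuitively, whatever can be learned with a guarantee of approximate calibration
can be learned from the same labels with perfect calibration.
The proof, given in Section~\ref{sec:proof},
uses $A$ as a black box and yields $c$ of order $\eta^3$.

\begin{remark}
  We cannot require the predictions of $V$ to be close to those of $A$.
  Let $\mathbf{X}:=\{0,1\}$.
  If the number of 1s among the training labels is even,
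  let $A$ predict the frequency of 1s among the training observations with the given object;
  if it is odd, let $A$ predict the overall frequency of 1s.
  Both rules have calibration error $O(n^{-1/2})$ in expectation, uniformly in $Q$,
  and so does $A$.
  Now let $Y=X$ be a fair coin.
  In a typical bag with an even number of 1s,
  the 0s are given the prediction $0$ and the 1s a prediction near $1/2$.
  In a typical bag with an odd number of 1s,
  the 1s are given the prediction $1$ and the 0s a prediction near $1/2$.
  The mean prediction given the bag is therefore near $1/4$ or $3/4$,
  whereas \eqref{eq:venn} forces the mean of $P_Y$ to be near $1/2$.
  Hence $\Expect|P_Y-f(X)|\ge1/4-o(1)$ for every randomized Venn predictor.
\end{remark}

\section{Guessing labels}
\label{sec:guess}

The \emph{claimed risk} of a scoring function $f$
is the risk it would have if its predictions were the true probabilities:
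$$
  L_Q(f):=\Expect\ell(f(X)),
  \qquad
  \ell(p):=p\lambda(p,1)+(1-p)\lambda(p,0).
$$
It depends only on the distribution of the objects.
Since $\lambda(p,y)-\ell(p)=(y-p)(\lambda(p,1)-\lambda(p,0))$,
\begin{equation}\label{eq:claimed}
  |R_Q(f)-L_Q(f)|\le\CE_Q(f).
\end{equation}
Algorithm~\ref{alg:guess} tries all labels for the last $k$ training objects
and keeps the scoring function that claims the smallest risk.

\begin{algorithm}[bt]
  \caption{Guessing learner based on $A$}
  \label{alg:guess}
  \begin{algorithmic}
    \REQUIRE observations $z_1,\ldots,z_{n-k}$ and objects $x_{n-k+1},\ldots,x_n$
    \REQUIRE auxiliary objects $x'_1,\ldots,x'_u$
    \ENSURE scoring function
    \STATE draw a uniformly random permutation of $\{1,\ldots,n\}$
    \FOR{$\sigma\in\{0,1\}^k$}
      \STATE label $x_{n-k+1},\ldots,x_n$ by $\sigma$ and apply the permutation
      \STATE let $f_\sigma$ be the output of $A$ on the resulting sequence
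    \ENDFOR
    \STATE output the first $f_\sigma$ that minimizes
      $\hat L(f_\sigma):=\frac1u\sum_{i=1}^u\ell(f_\sigma(x'_i))$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:guess}
  Let $A$ be $(\epsilon,\delta)$-calibrated, $1\le k\le n$, and $u\ge1$.
  The guessing learner $B$, which sees only $n-k$ labels, satisfies, for all $Q$,
  $$
    R_Q(B)\le R_Q(A)+2\epsilon+\frac{2k}{n}+4k2^k\delta+2\sqrt{\frac ku}.
  $$
\end{theorem}

Intuitively, a sample from $Q$ with a few wrong labels
is a typical sample from a slightly noisier distribution,
to which the guarantee of $A$ also applies.
Wrong labels may make $f_\sigma$ useless,
but they cannot make it claim to be better than it is.

\begin{proof}
  Draw all $n$ observations from $Q$, although $B$ does not see the last $k$ labels.
  For $J\subseteq\{n-k+1,\ldots,n\}$,
  let $f^J$ be the function $f_\sigma$
  for the $\sigma$ that differs from the true labels exactly on $J$.
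  The functions $f^J$ are the functions $f_\sigma$ indexed differently,
  and $\Expect R_Q(f^\emptyset)=R_Q(A)$.

  Fix $J$ and let $j:=|J|$.
  Let $Q_j$ be obtained from $Q$ by flipping the label, independently, with probability $j/n$.
  The permuted sequence from which $f^J$ is computed
  is distributed as a sample of size $n$ from $Q_j$
  conditioned on the number of flips being $j$.
  This condition has probability at least $1/(4k)$.
  Indeed, for $j=0$ it is certain.
  For $j\ge1$ the number of flips is binomial with mean and mode $j$,
  and by Markov's inequality it takes one of the $2j$ values $0,\ldots,2j-1$
  with probability at least $1/2$.
  Applying the guarantee of $A$ to $Q_j$, we obtain
  $$
    \Prob\bigl(\CE_{Q_j}(f^J)>\epsilon\bigr)\le4k\delta.
  $$
  For every $f$ we have $L_{Q_j}(f)=L_Q(f)$ and $|R_{Q_j}(f)-R_Q(f)|\le k/n$.
  By \eqref{eq:claimed} and the union bound over $J$,
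  outside an event of probability at most $4k2^k\delta$,
  \begin{equation}\label{eq:honest}
    |R_Q(f_\sigma)-L_Q(f_\sigma)|\le\epsilon':=\epsilon+k/n
    \qquad\text{for all $\sigma$}.
  \end{equation}

  Let $\Delta:=\max_\sigma|\hat L(f_\sigma)-L_Q(f_\sigma)|$.
  The auxiliary objects are independent of the functions $f_\sigma$,
  and $\ell$ takes values in $[0,1]$.
  The maximal inequality for sub-Gaussian variables gives
  $\Expect\Delta\le\sqrt{\ln(2^{k+1})/(2u)}\le\sqrt{k/u}$.
  When \eqref{eq:honest} holds, the output $\hat f$ of $B$ satisfies
  $$
    R_Q(\hat f)
    \le L_Q(\hat f)+\epsilon'
    \le L_Q(f^\emptyset)+2\Delta+\epsilon'
    \le R_Q(f^\emptyset)+2\Delta+2\epsilon'.
  $$
  Otherwise $R_Q(\hat f)\le1$.
  It remains to take expectations.
\end{proof}

\begin{remark}
  Calibration enters only through \eqref{eq:claimed}.
  For the square loss, $R_Q(f)-L_Q(f)=\Expect[(1-2f(X))(Y-f(X))]$.
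  Theorems~\ref{thm:main} and~\ref{thm:guess} therefore remain true for this loss
  if we only assume that the smooth calibration error (see \cite{BGHN})
  is at most $\epsilon/2$ with probability $1-\delta$.
\end{remark}

\section{Balanced predictors}
\label{sec:balanced}

Fix integers $K\ge2$ and $h\ge1$ with $k:=2Kh-1\le n$, and set $\gamma:=1/K$.
Let $B$ be any learner that takes $n-k$ observations, $k$ unlabelled objects,
and possibly auxiliary objects.
It may be the guessing learner,
or an ordinary learner that ignores all unlabelled objects.
Nothing is assumed about its calibration.

The two outputs of an ordinary Venn predictor differ
because the test label enters the mean of its own class.
To avoid this we fix the possible predictions in advance
and adjust the probabilities with which they are issued.
Suppose that two groups of equal size have mean labels $\theta\le v\le\theta'$.
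Let the members of the first group predict $v$
with probability proportional to $\theta'-v$,
and the members of the second with probability proportional to $v-\theta$.
Then the mean label of those predicting $v$ is exactly $v$,
and each group has used only the labels of the other.
The \emph{balanced predictor} based on $B$ applies this to many pairs of groups.
It is defined in four steps, and only the last involves the test label.

\emph{Scores.}
Let $H:=\{n-k+1,\ldots,N\}$, where $N$ is the index of the test observation.
For each $i\in H$, run $B$ on $z_1,\ldots,z_{n-k}$
and on the $k$ objects $x_j$, $j\in H\setminus\{i\}$, taken in a uniformly random order.
The runs use independent randomization.
Let $s_i$ be the value of the resulting scoring function at $x_i$.

\emph{Blocks.}
Sort $H$ by score, breaking ties at random,
and cut it into $K$ consecutive \emph{blocks} of size $2h$.
Split each block uniformly at random into a \emph{planning half} and a \emph{working half},
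subject to the test observation being in a working half.

\emph{Plan.}
Let $a_g$ be the mean label in the planning half of block $g$,
and let $\bar a$ be the average of $a_1,\ldots,a_K$.
Call the block \emph{high} if $a_g\ge\bar a+4\gamma$,
\emph{low} if $a_g\le\bar a-4\gamma$,
and \emph{neutral} otherwise.
The letter $l$ will range over low blocks and $r$ over high blocks.
Let $t_l$ be $a_l+\gamma$ rounded up to a multiple of $\gamma$,
and let $t_r$ be $a_r-\gamma$ rounded down to a multiple of $\gamma$.
These numbers belong to the grid $\Gamma:=\{\gamma,2\gamma,\ldots,1-\gamma\}$.
Set
$$
  D:=\frac1K\sum_{g=1}^K(a_g-\bar a)^+=\frac1K\sum_{g=1}^K(\bar a-a_g)^+,
  \qquad
  M:=D+2\gamma.
$$

\emph{Prediction.}
Postulate the label $y$ for the test object.
Let $\theta_g$ be the mean label in the working half of block $g$,
and let $b$ be the mean of all $N$ labels.
Call $y$ \emph{regular} if
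\begin{equation}\label{eq:regular}
  |b-\bar a|\le\gamma
  \quad\text{and}\quad
  |\theta_g-a_g|\le\gamma\text{ for all $g$}.
\end{equation}
We draw a symbol $T_y\in\Gamma\cup\{*\}$
and set $P_y:=T_y$ if $T_y\in\Gamma$ and $P_y:=b$ if $T_y=*$.
If $y$ is not regular, or the test observation is in a neutral block, then $T_y:=*$.
Otherwise let $\pi_{lr}$ be the probability distribution on $\{t_l,t_r\}$ with mean $b$.
The probability that $T_y=v$, for $v\in\Gamma$, is
\begin{equation}\label{eq:rule}
  \begin{cases}
    \displaystyle\frac1{KM}\sum_r\pi_{lr}(v)(\theta_r-v)
      &\text{if the test observation is in the low block $l$}\\[4mm]
    \displaystyle\frac1{KM}\sum_l\pi_{lr}(v)(v-\theta_l)
      &\text{if the test observation is in the high block $r$},
  \end{cases}
\end{equation}
and the remaining probability goes to $*$.
The symbols $T_0$ and $T_1$ are drawn from a maximal coupling,
so that they differ with probability equal to the total variation distance
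between their distributions.

The use of two-point distributions with a common mean
is borrowed from the usual proof of Skorokhod's embedding theorem \cite{Durrett}.
The following lemma shows that the last step is well defined.

\begin{lemma}\label{lem:defined}
  Let $y$ be regular, and set
  $M_+:=\frac1K\sum_r(\theta_r-b)$ and $M_-:=\frac1K\sum_l(b-\theta_l)$.
  Then, for all $l$ and $r$,
  \begin{gather}
    t_l-3\gamma\le\theta_l\le t_l\le b-\gamma,
    \qquad
    b+\gamma\le t_r\le\theta_r\le t_r+3\gamma,
    \label{eq:order}\\
    M-6\gamma\le M_\pm\le M.
    \label{eq:mass}
  \end{gather}
  The numbers \eqref{eq:rule} are nonnegative.
  Their sum over $v\in\Gamma$ is $M_+/M$ for a low block and $M_-/M$ for a high block.
\end{lemma}

\begin{proof}
  We have $a_r-2\gamma\le t_r\le a_r-\gamma$ and $a_r\ge\bar a+4\gamma\ge b+3\gamma$.
  Together with $|\theta_r-a_r|\le\gamma$, this gives the second half of \eqref{eq:order}.
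  Next, $\theta_r-b$ is within $2\gamma$ of $a_r-\bar a$,
  and $(a_g-\bar a)^+\le4\gamma$ for every block that is not high.
  Hence $D-4\gamma\le M_+\le D+2\gamma$.
  Low blocks are treated symmetrically.
  Nonnegativity follows from \eqref{eq:order},
  and the sums are as stated because $\pi_{lr}$ has mean $b$.
\end{proof}

\subsection*{Validity and efficiency of balanced predictors}

\begin{theorem}\label{thm:balanced}
  The balanced predictor $V$ based on any learner $B$ is a randomized Venn predictor.
  For all $Q$,
  $$
    W_Q(V)\le w_0:=4K\exp\left(-\frac{h}{8K^2}\right)+\frac{3K}{N},
    \qquad
    R_Q(V)\le R_Q(B)+\frac{70}{K}+3w_0.
  $$
\end{theorem}

In particular, $O(K^3\ln n)$ spare labels give width $O(K/n)$.
This is the order of the width of a Venn predictor
that has $K$ fixed classes and uses all $n$ observations for calibration.

\begin{proof}
  \emph{Symmetry.}
  Fix a bag and the auxiliary objects, and present the bag in a uniformly random order.
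  The computation of the scores treats the elements of $H$ symmetrically.
  Therefore the rank of the test observation in $H$ is uniform,
  and it is independent of $z_1,\ldots,z_{n-k}$
  and of the sorted list of pairs $(z_i,s_i)$, $i\in H$.
  Regard the halves as sets of ranks.
  By construction, the pair (rank of the test observation, choice of halves)
  is uniform over all pairs in which the rank lies in a working half.

  Let $\mathcal{F}$ be generated by $z_1,\ldots,z_{n-k}$, the sorted list, and the halves.
  We have shown two things.
  Given the sorted list, the halves are uniformly random.
  Given $\mathcal{F}$, the test observation is uniform over the $Kh$ working positions.

  Until further notice the postulated label is the true label $Y$.
  Then all $a_g$, $\theta_g$, and $b$ are $\mathcal{F}$-measurable,
  and so is the event that $Y$ is regular.
  Let $G$ be the block of the test observation.
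  Given $\mathcal{F}$, it is uniform on $\{1,\ldots,K\}$.
  Given $\mathcal{F}$ and $G$, the label $Y$ has mean $\theta_G$ and is independent of $T_Y$.

  \emph{Validity.}
  If $Y$ is regular, \eqref{eq:rule} gives, for each $v\in\Gamma$,
  \begin{multline*}
    \Expect\bigl((Y-v)1_{\{T_Y=v\}}\mid\mathcal{F}\bigr)\\
    =\frac1{K^2M}\sum_{l,r}\pi_{lr}(v)
    \bigl[(\theta_r-v)(\theta_l-v)+(v-\theta_l)(\theta_r-v)\bigr]=0.
  \end{multline*}
  Since $\pi_{lr}$ has mean $b$, it also gives
  \begin{multline*}
    \Expect\bigl((Y-b)1_{\{T_Y\ne*\}}\mid\mathcal{F}\bigr)\\
    =\frac1{K^2M}\sum_{l,r}
    \bigl[(\theta_r-b)(\theta_l-b)+(b-\theta_l)(\theta_r-b)\bigr]=0.
  \end{multline*}
  If $Y$ is not regular, both conditional expectations vanish trivially.
  The number $b$ is determined by the bag, and $\Expect Y=b$.
  The second identity therefore implies $\Expect((Y-b)1_{\{T_Y=*\}})=0$.
  Thus $\Expect(Y\mid T_Y)=P_Y$, which proves \eqref{eq:venn}.

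  An IID sequence is a random bag in a uniformly random order,
  so the statements above also hold conditionally on the bag under any $Q$.

  \emph{Width.}
  We may assume $h\ge2K$, since otherwise $w_0>1$ and both bounds are trivial.
  We use Hoeffding's inequality \cite{Hoeffding}:
  the mean of $m$ items sampled with or without replacement from a population in $[0,1]$
  deviates from the population mean by more than $t$
  with probability at most $2e^{-2mt^2}$.
  Let $E$ be the event that each $a_g$ is within $\gamma/4$ of the mean label of its block
  and that the mean label of $H$ is within $\gamma/4$ of $b$.
  Then
  $$
    \Prob(E^c)\le2(K+1)e^{-h\gamma^2/8}\le4Ke^{-h/(8K^2)}.
  $$
  On $E$ the inequalities \eqref{eq:regular} hold with $\gamma/2$ in place of $\gamma$.
  Changing the test label changes $\theta_G$ by $1/h\le\gamma/2$
  and $b$ by $1/N\le\gamma/2$, and it leaves the plan intact.
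  Hence both labels are regular on $E$.

  Suppose that $E$ holds and $G=l$ is low.
  The first line of \eqref{eq:rule} does not involve $\theta_l$,
  and so it depends on the postulated label only through $b$.
  Each of the two weights of $\pi_{lr}$ changes by $1/(N(t_r-t_l))$.
  By \eqref{eq:order} we have $t_r-t_l\ge2\gamma$ and $\theta_r-t_r\le3\gamma$.
  The total variation distance between the distributions of $T_0$ and $T_1$
  is therefore at most
  $$
    \frac1{KM}\sum_r\frac{(\theta_r-t_l)+(\theta_r-t_r)}{N(t_r-t_l)}
    \le\frac4{MN}\le\frac{2K}{N}.
  $$
  The same bound holds for a high block, and the distance is $0$ for a neutral block.
  When $T_0=T_1$ we have $|P_1-P_0|\le1/N$.
  Altogether, $W_Q(V)\le\Prob(E^c)+2K/N+1/N\le w_0$.

  \emph{Risk.}
  We return to the true label and show that, when it is regular,
  \begin{equation}\label{eq:distance}
    \Expect\bigl(|P_Y-\theta_G|\bigm|\mathcal{F}\bigr)\le33\gamma.
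  \end{equation}
  There are three contributions.
  \begin{enumerate}
  \item
    If $G$ is neutral, then $|P_Y-\theta_G|=|b-\theta_G|\le6\gamma$.
    If $G$ is not neutral and $T_Y=t_G$, then $|P_Y-\theta_G|\le3\gamma$.
    These cases together contribute at most $6\gamma$.
  \item
    A low block $l$ may issue the value $t_r$ of a high block.
    By \eqref{eq:order}, $t_r-\theta_l\le\frac52(t_r-t_l)$.
    Since $\pi_{lr}(t_r)=(b-t_l)/(t_r-t_l)$, the contribution is
    $$
      \frac1{K^2M}\sum_{l,r}\pi_{lr}(t_r)(\theta_r-t_r)(t_r-\theta_l)
      \le\frac{15\gamma}{2KM}\sum_l(b-t_l)
      \le\frac{15\gamma M_-}{2M}
      \le\frac{15\gamma}{2}.
    $$
    High blocks issuing low values contribute at most the same amount.
  \item
    A low block issues $*$ with probability $1-M_+/M\le6\gamma/M$, by \eqref{eq:mass}.
    The contribution is at most $6\gamma M_-/M\le6\gamma$,
    and the same bound holds for high blocks.
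  \end{enumerate}
  Adding these up gives \eqref{eq:distance}.

  Let $c_g$ be the smallest score in block $g$.
  The blocks are consecutive, so the lengths of their ranges of scores sum to at most $1$,
  and $\Expect|s_N-c_G|\le\gamma$.
  As $\lambda$ is proper and $2$-Lipschitz,
  $$
    \Expect\lambda(\theta_G,Y)
    \le\Expect\lambda(c_G,Y)
    \le\Expect\lambda(s_N,Y)+2\gamma
    =R_Q(B)+2\gamma.
  $$
  With \eqref{eq:distance} this gives
  $\Expect\lambda(P_Y,Y)\le R_Q(B)+68\gamma+\Prob(E^c)$.
  Passing from $P_Y$ to the worst point of $\conv(P_0,P_1)$ adds at most $2W_Q(V)$.
\end{proof}

\begin{remark}
  If $B$ is deterministic and ignores unlabelled objects,
  the balanced predictor needs to train it only once.
  Apart from the scoring function,
  all that it takes from the first $n-k$ observations is the number of 1s among their labels.
\end{remark}

\section{Venn predictors derived from calibrated learners}
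\label{sec:proof}

We first show that the randomization of a balanced predictor
can be moved into a taxonomy.

\begin{proposition}\label{prop:taxonomy}
  Suppose that each object carries an independent tag distributed uniformly on $[0,1]$.
  For every balanced predictor there is a Venn predictor,
  with a taxonomy depending on the auxiliary objects,
  whose output $(P'_0,P'_1)$ satisfies
  $$
    \Expect|P'_y-P_y|\le9(K^2/N)^{1/3},
    \qquad y\in\{0,1\}.
  $$
  Here $(P_0,P_1)$ is the output of the balanced predictor
  on the randomly permuted training sequence.
\end{proposition}

\begin{proof}
  We may assume $\rho:=(K^2/N)^{1/3}\le1$.
  Split each tag into two independent uniform numbers.
  The first numbers put the observations in a canonical order
  (if there are ties, which have probability zero, use a single class).
  The second numbers are used as seeds.

  Fix $N$ observations, with mean label $b$, and their canonical order.
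  For each $i$, run the balanced predictor with $x_i$ as the test object
  and the other observations in a uniformly random order,
  taking all randomness from the $i$th seed.
  Let $O_i\in\Gamma\cup\{b\}$ be its output for the label $y_i$.
  The $O_i$ are independent, and \eqref{eq:venn} says that
  \begin{equation}\label{eq:fractional}
    \sum_{i=1}^N\Prob(O_i=v)(y_i-v)=0
    \qquad\text{for all $v$}.
  \end{equation}
  If $b\notin[\gamma,1-\gamma]$, then \eqref{eq:order} shows that all $O_i$ equal $b$.
  In this case use a single class, whose mean label is exactly $b$.

  Otherwise we make sure that every value is issued often.
  With probability $\rho$, again using the $i$th seed, redraw $O_i$ as follows.
  Each $v\in\Gamma\cup\{b\}$ is given probability $v/(K^2b)$ if $y_i=1$
  and $(1-v)/(K^2(1-b))$ if $y_i=0$.
  These probabilities sum to at most $1$, and the rest goes to the value $y_i$.
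  This preserves independence and \eqref{eq:fractional}, and it ensures that
  $$
    m_v:=\sum_{i=1}^N\Prob(O_i=v)\ge\frac{\rho N}{K^2}=\rho^{-2},
    \qquad v\in\Gamma\cup\{b\}.
  $$
  Put $i$ and $j$ in the same class when $O_i=O_j$.
  This rule is equivariant, and so it defines a taxonomy.

  Now fix a postulated test label $y$.
  Condition on the test seed, and suppose that $O_N$ is not redrawn,
  so that $O_N=P_y=:v$.
  The size of the test class has mean at least $m_v$ and variance at most $m_v$.
  It is therefore less than $m_v/2$ with probability at most $4/m_v$.
  The sum of $y_i-v$ over the test class has variance at most $m_v$,
  and by \eqref{eq:fractional} its mean is at most $1$ in absolute value.
  The conditional expectation of $|P'_y-v|$ is thus at most
  $$
    \frac{2(\sqrt{m_v}+1)}{m_v}+\frac4{m_v}\le\frac8{\sqrt{m_v}}\le8\rho.
  $$
  The event that $O_N$ is redrawn contributes at most $\rho$.
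\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Set
  $$
    K:=\lceil140/\eta\rceil,
    \qquad
    c:=\frac1{32K^3},
    \qquad
    h:=\left\lfloor\min\left(\frac{\log_2(1/\delta)}{4K},\,8K^2\ln n\right)\right\rfloor,
  $$
  and let $k:=2Kh-1$ and $u:=\lceil64k/\eta^2\rceil$.
  If $h=0$ or $2k/n>\eta/4$,
  then $n$ or $1/\delta$ is bounded by a constant depending only on $\eta$.
  In that case $w\ge1$ for a large enough $C$,
  and the Venn predictor with a single class satisfies \eqref{eq:main}.

  Otherwise let $B$ be the guessing learner based on $A$,
  and let $V$ be the balanced predictor based on $B$.
  It uses $u\le C\ln n$ auxiliary objects.
  Since $k\le\frac12\log_2(1/\delta)$, we have $4k2^k\delta\le5\delta^{1/4}$,
  and Theorem~\ref{thm:guess} gives
  $$
    R_Q(B)\le R_Q(A)+2\epsilon+\eta/2+5\delta^{1/4}.
  $$
  In Theorem~\ref{thm:balanced} we have $70/K\le\eta/2$
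  and $\exp(-h/(8K^2))\le2(\delta^c+1/n)$.
  This proves \eqref{eq:main}.
  Replacing $V$ by the Venn predictor of Proposition~\ref{prop:taxonomy}
  increases the width by at most $18(K^2/N)^{1/3}$
  and the risk by at most twice that amount,
  which proves the last statement.
\end{proof}

The bounds in Theorems~\ref{thm:guess} and~\ref{thm:balanced} are explicit,
so $\eta$ may also tend to zero with $n$.
Suppose, for example, that for some constant $c_0>0$
the learner is $(\epsilon,e^{-c_0n\epsilon^2})$-calibrated for all $\epsilon\ge n^{-1/5}$.
Take $K:=\lceil(n/\ln n)^{1/5}\rceil$, $h:=\lceil8K^2\ln n\rceil$, $u:=n$,
and let $\epsilon$ be a large enough multiple of $1/K$.
The width is then $O(n^{-4/5})$, and the excess risk is $O((\ln n/n)^{1/5})$.

\section{Lower bounds}
\label{sec:lower}

The results of this section apply to all valid predictors.
They may be tailored to the learner and may use any number of auxiliary objects.
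The loss function is the square loss.

\begin{theorem}\label{thm:lower}
  Consider valid predictors that use $n$ observations.
  \begin{enumerate}
  \item[(a)]
    Every such predictor $V$ has $\sup_QW_Q(V)\ge1/(15(n+2))$.
  \item[(b)]
    Let $0\le t\le n-8$.
    On a suitable finite object space
    there are a learner $B$ that uses $n-t$ observations
    and a learner $A$ that uses $n$ observations
    with the following properties.
    For every $\epsilon\in(0,1)$ the learner $A$ is
    $(\epsilon,(1-\epsilon)^t+2e^{-2n\epsilon^2})$-calibrated.
    If a valid $V$ satisfies $R_Q(V)\le\max(R_Q(A),R_Q(B))+1/10$ for all $Q$,
    then $\sup_QW_Q(V)\ge2^{-t-14}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Suppose that under $Q$ the label is independent of the object and has mean $\theta$.
  Then $Y$ is independent of $(P_0,P_1)$.
  Validity gives $\Expect[(P_S-\theta)(Y-P_S)]=0$, and so
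  $$
    \Expect(P_S-\theta)^2
    =\Expect[(P_S-P_0)(Y-\theta)]
    \le W_Q(V)\Expect|Y-\theta|
    \le\tfrac12W_Q(V).
  $$
  Since $(P_0-\theta)^2\le(P_S-\theta)^2+2|P_1-P_0|$, it follows that
  \begin{equation}\label{eq:coin}
    \Expect(P_0-\theta)^2\le\tfrac52W_Q(V).
  \end{equation}
  Under the uniform prior on $\theta$,
  every estimator based on $n$ coin tosses
  has mean square error at least $1/(6(n+2))$, the expected posterior variance.
  This proves (a).

  For (b), let $d:=n-t-7$ and $\mathbf{X}:=\mathbb{F}_2^d$.
  If exactly one linear function $\mathbb{F}_2^d\to\{0,1\}$
  fits the first $n-t$ observations, $B$ outputs it;
  otherwise $B$ outputs the zero function.
  The learner $A$ outputs the same function if it fits the last $t$ observations,
  and otherwise it outputs the constant equal to the mean training label.
  The calibration error of a $\{0,1\}$-valued function is its error probability.
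  A function with error probability above $\epsilon$
  fits $t$ fresh observations with probability at most $(1-\epsilon)^t$.
  The mean label has calibration error above $\epsilon$
  with probability at most $2e^{-2n\epsilon^2}$.
  Hence $A$ is calibrated as stated.

  Let the objects be uniform on $\mathbf{X}$.
  Under $Q_\phi$ let the labels be given by the linear function $\phi$,
  and under $Q_*$ let them be independent fair coins.
  The first $d+7$ objects fail to span $\mathbf{X}$
  with probability at most $2^d2^{-(d+7)}=1/128$.
  Under each $Q_\phi$, therefore, $A$ and $B$ have risk at most $1/128$,
  and $V$ has risk at most $1/9$.
  As $|Y-1/2|=1/2$, the triangle inequality in $L^2$ gives
  $\Expect_{Q_\phi}(P_0-1/2)^2\ge1/36$.

  Now choose $\phi$ uniformly at random.
  Given any objects for which the training objects span $\mathbf{X}$,
  the training labels are uniform on a $d$-dimensional subspace of $\mathbb{F}_2^n$.
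  Their density with respect to their distribution under $Q_*$
  is then at most $2^{n-d}=2^{t+7}$.
  By \eqref{eq:coin},
  $$
    \frac1{36}
    \le2^{t+7}\Expect_{Q_*}(P_0-1/2)^2+\frac1{4\cdot128}
    \le2^{t+7}\cdot\frac52W_{Q_*}(V)+\frac1{512},
  $$
  which implies $W_{Q_*}(V)\ge2^{-t-14}$.
\end{proof}

Taking $t:=\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ and $n$ large,
we obtain an $(\epsilon,\delta)$-calibrated learner
that cannot be matched with width less than $2^{-15}(\delta/2)^{1/\epsilon}$.
Together with part (a), this shows that for small fixed $\epsilon$ and $\eta$
the bound $C(\delta^c+1/n)$ in Theorem~\ref{thm:main}
is optimal apart from the values of $c$ and $C$.
Taking $t:=0$ shows that some learners without a calibration guarantee
force a constant width, however large $n$ is.

For the learner $B$, part (b) shows that $k$ spare labels
cannot in general give width less than $2^{-k-14}$.
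By Theorem~\ref{thm:balanced}, the number of spare labels needed
in the worst case to reach a small width $w\ge C/n$, at a small fixed excess risk,
is therefore of exact order $\log(1/w)$.
In contrast, consider an inductive predictor,
which sees the first $n-k$ observations only through the scoring function.
For a learner with constant output it is a valid predictor using $k$ observations.
By part (a), it needs $k$ of order at least $1/w$.

\section{Conclusion}

This paper has shown that Venn prediction is universal
among methods with a distribution-free guarantee of approximate calibration:
each of them is matched, under every distribution and with the same labels,
by a narrow and perfectly calibrated predictor.
Theorem~\ref{thm:balanced} also bears on the interpretation of the width.
A valid predictor can be very narrow even when the underlying learner is unstable,
so validity alone does not make the width a measure of that instability.

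Our results have several limitations.
The exponent $c$ deteriorates as $\eta\to0$,
and we do not know whether the width and the excess risk
can both be made polynomial in $\epsilon$, $\delta$, and $1/n$.
We do not know whether the auxiliary objects are needed,
or whether it is enough for the learner to be calibrated on average over training sequences
rather than with high probability for the sequence at hand.
Finally, the guessing learner calls the original learner $2^k$ times.
For fixed $\eta$ this is polynomial in $n$, but of a high degree,
so Theorem~\ref{thm:main} describes what is statistically possible
and does not give a practical procedure.

\end{document}
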